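\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Algorithms and Lower Bounds for Non-Interactive\\
Locally Private Learning of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

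\begin{document}
\maketitle

\begin{abstract}
We study the role of interaction in learning a mixture of $k$ identity-covariance
Gaussians on $\R^d$ under local differential privacy. For every fixed $k\ge3$ and
bounded means, we show that $\Theta(d^k/(\alpha^2\eps^2))$ users are necessary and
sufficient for a non-interactive $\alpha$-private protocol to reach total variation
error $\eps$. With a second round, $O(d^3/(\alpha^2\eps^2))$ users suffice.
When $k$ grows, the gap becomes exponential even for well-separated mixtures: at
separation $\Delta$, one round needs $2^{\Omega(\sqrt d/\Delta)}$ users on a class that
two rounds learn with $\poly(d)$. This settles whether interaction can give a
super-polynomial advantage in estimating a standard parametric family. The gaps
previously known for such problems were fixed polynomials. Our lower bound also shows
that stable sketches of polynomial size require separation $\tilde\Omega(\sqrt d)$.
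It extends to communication-limited protocols, and to learning intersections of
halfspaces under the Gaussian distribution.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the local model of differential privacy~\cite{KLNRS11}, each user randomizes her
own data point before sending it to an analyst. The protocols that are easiest to
deploy are \emph{non-interactive}: all users report at once, and no report depends on
another. It is therefore important to know which statistical tasks can be solved in
this way.

For the classical tasks, such as estimating a mean or a discrete distribution, a single
round already attains the minimax rate~\cite{DJW18,DR19}. A line of work has looked
for natural estimation problems where this fails. Gaps have been found for hypothesis
selection~\cite{GKKNWZ20}, structured mean estimation~\cite{ACST22} and quadratic
functionals~\cite{BRS23}, and each of them is bounded by a fixed polynomial.
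Exponential gaps are known for a concept class built for the purpose~\cite{KLNRS11},
and for distribution-free learning, where the lower bound is free to design the
distribution~\cite{DF19,DF20}. To our knowledge, the following has remained open.

\begin{quote}
\emph{Is there a standard parametric family that can be estimated under local privacy
from polynomially many users, but not without interaction?}
\end{quote}

We answer this question with the most widely studied latent variable model.

\begin{definition}[Gaussian Location Mixtures]
For a probability measure $\Gamma$ on $\R^d$, let $P_\Gamma$ be the law of $\mu+G$,
where $\mu\sim\Gamma$ and $G\sim\normal(0,I)$ are independent. Let
$\mathcal G_{k,R}$ be the class of all $P_\Gamma$ such that $\Gamma$ has at most $k$
atoms, each of Euclidean norm at most $R$.
\end{definition}

No separation or minimum weight is assumed. Without privacy, this class can be learned
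to total variation error $\eps$ from $O_{k,R}(d/\eps^2)$ samples~\cite{DWYZ23}, and in
polynomial time~\cite{HC26}. In particular, the exponent of $d$ does not depend on $k$.

A related question arises in compressive learning~\cite{KBGP18,GBKT21}. There the data
are replaced by a \emph{sketch}, the average of a bounded feature map chosen in
advance, and a mixture is decoded from the sketch. The known guarantees for sketches
of polynomial size assume that the means are at least about $\sqrt d$ apart. Spectral
methods need only a dimension-free separation~\cite{VW04}. It was not known, as far as
we are aware, whether a better feature map could close this gap.

\subsection{Our Results}

We first specify the models.

\begin{definition}[Protocols and Sketches]
There are $n$ users holding i.i.d.\ samples from an unknown distribution. Each applies
a randomizer $Q$ to her sample and sends the result. The protocol is
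\emph{$\alpha$-private} if every randomizer satisfies $Q(S|x)\le e^\alpha Q(S|x')$ for
all $x,x',S$. It is \emph{non-interactive} if the randomizers are chosen in advance,
possibly using shared randomness. It has \emph{two rounds} if the users form two groups
and the randomizers of the second group may depend on the messages of the first.

An \emph{$(m,\tau)$-sketch} consists of $m$ functions with values in $[-1,1]$, chosen
in advance and possibly at random. The analyst receives their expectations, each with
an arbitrary error of at most $\tau$. Equivalently, it is a list of non-adaptive
statistical queries.

A protocol or sketch \emph{learns} a class to error $\eps$ if, for every $P$ in the
class, the analyst outputs $\widehat P$ with $\dtv(\widehat P,P)\le\eps$ with
probability at least $9/10$.
\end{definition}

Throughout, $0<\alpha\le1$. Our main result determines the non-interactive sample
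complexity up to constants.

\begin{theorem}[Optimal Non-Interactive Rate]\label{thm:main}
Fix $k\ge3$ and $R>0$. There are $d_0,\eps_0>0$ such that, for all $d\ge d_0$ and
$e^{-d}\le\eps\le\eps_0$, the least number of users with which a non-interactive
$\alpha$-private protocol learns $\mathcal G_{k,R}$ to error $\eps$ is
\[
\Theta_{k,R}\Big(\frac{d^k}{\alpha^2\eps^2}\Big).
\]
The upper bound is attained by a polynomial-time protocol that uses no shared
randomness and outputs a member of $\mathcal G_{k,R}$.
\end{theorem}

The lower bound is information-theoretic. It places no restriction on the length of
the messages or on the analyst. One further round removes $k$ from the exponent.

\begin{theorem}[Two-Round Learner]\label{thm:two}
In the setting of Theorem~\ref{thm:main}, a two-round $\alpha$-private protocol learns
$\mathcal G_{k,R}$ to error $\eps$ in polynomial time with
$O_{k,R}(d^3/(\alpha^2\eps^2))$ users.
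\end{theorem}

Overlap between the components is not the source of the difficulty. Let
$\mathcal S_{k,\Delta}$ be the class of uniform mixtures of $k$ identity-covariance
Gaussians whose means are pairwise at least $\Delta$ apart, have norm at most
$k\Delta$, and lie in a two-dimensional subspace.

\begin{theorem}[Exponential Gap for Separated Mixtures]\label{thm:sep}
Let $k\ge3$ and $\Delta\ge8$, and suppose that $\Lambda:=d/(k\Delta)^2\ge1$. Learning
$\mathcal S_{k,\Delta}$ to error $1/3$ requires
\begin{enumerate}[label=(\alph*),nosep]
\item $n\ge\Lambda^k/\alpha^2$, for a non-interactive $\alpha$-private protocol;
\item $m/\tau^2\ge\Lambda^k$, for an $(m,\tau)$-sketch;
\item $n\ge(\Lambda/b)^{k/2}$, for a non-interactive protocol with $b$-bit messages,
private or not.
\end{enumerate}
A two-round $\alpha$-private protocol with one-bit messages learns
$\mathcal S_{k,\Delta}$ to error $\eps$ with $\poly(d/\eps)/\alpha^2$ users.
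\end{theorem}

For $\Delta\le\sqrt d/6$ and $k=\lfloor\sqrt d/(2\Delta)\rfloor$, the bounds in (a) and
(b) are $2^{\Omega(\sqrt d/\Delta)}$. Hence a sketch with $m,1/\tau\le\poly(d,k)$ can
work for all $k$ only if $\Delta=\Omega(\sqrt d/\log d)$, whatever features it uses.
Part (c) gives a bound of $2^{d^{\Omega(1)}}$ even when each user may send $d^{0.9}$
bits.

The same phenomenon occurs in classification. Let $\mathcal K_{k,s}$ be the class of
intersections of at most $k$ halfspaces in $\R^d$ whose normals span at most $s$
dimensions. A user holds $(x,\one_K(x))$ with $x\sim\normal(0,I)$, and error now means
misclassification probability.

\begin{theorem}[Intersections of Halfspaces]\label{thm:int}
Let $d,k\ge3$ and $2\le s\le\min(k,d)$. A non-interactive $\alpha$-private protocol
that learns $\mathcal K_{k,s}$ to error $1/(20k^2)$ needs at least
$\binom{d+k-2}{k}/(32\alpha^2)$ users. A two-round protocol reaches error $\eps$ with
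$(\poly(dk/\eps)+(k/\eps)^{O(s)})/\alpha^2$ users.
\end{theorem}

For $s=2$ and $k=d$, this separates $2^{\Omega(d)}$ from $\poly(d)$. Since the marginal
is known, public unlabeled data cannot help. This contrasts with single halfspaces,
where access to unlabeled data can replace interaction~\cite{DF19,SXW22}.

\subsection{Our Techniques}

We begin with the upper bound. The usual approach is to find the span of the means and
then estimate moments inside it. Without interaction, the users must report before the
span is known. They can do so by privatizing a whole moment tensor. Any one moment of
degree $\ell$, chosen afterwards, can then be estimated from about $d^\ell$ users. But
$k$ collinear atoms are determined only by their first $2k-1$ moments, so this gives
$d^{2k-1}$.

The saving comes from $|\mu|^2$. It has degree two, yet it costs only one factor of
$d$, because it does not depend on the unknown directions. We therefore give
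$\mu^a|\mu|^{2j}$ the \emph{lifted degree} $|a|+j$. Stereographic projection turns
lifted degree into ordinary degree on a sphere, and a sphere contains no lines. Using
this, we show that a signed measure with $N$ atoms is controlled by its moments of
lifted degree at most $\lfloor N/2\rfloor$. The constant stays bounded when atoms
collide, which is what gives the rate $\eps^{-2}$.

We use this inequality twice. Since the weights are positive, the second moment matrix
yields a subspace that misses the means by $O(\eps)$ in mean square. It remains to
correct the terms that are linear in the missed directions, as He and
Cheng~\cite{HC26} do in the non-private setting. Our inequality with $N=k$ shows that
the correction costs $d^{\lfloor k/2\rfloor+2}\le d^k$. With $N=2k$, it shows that
fitting moments of lifted degree $k$ in the corrected subspace recovers the mixture.

For the lower bounds, we place a regular $2k$-gon in a random plane and compare the
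mixtures on its even and odd vertices. Their difference annihilates polynomials of
degree less than $k$. This alternating polygon was used by Diakonikolas, Kane,
Kontonis and Zarifis~\cite{DKKZ20} for correlational query lower bounds on ReLU
networks, within the hidden-subspace framework of~\cite{DKS17}. In our setting the
plane is easy to find from second moments. What is hard is the one remaining bit, even
or odd. We show that messages sent before the plane is known say almost nothing about
this bit, even if the plane is later revealed. The masked parity problem
of~\cite{KLNRS11} has the same two-step logic. To get the sharp exponent at all radii
up to $\sqrt d$, we condition on the norm of the sample and use spherical harmonics.

\subsection{Related Work}

Kasiviswanathan et al.~\cite{KLNRS11} related local protocols to statistical queries
and gave the first separation between one and two rounds. Daniely and
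Feldman~\cite{DF19} and Dagan and Feldman~\cite{DF20} proved exponential
non-interactive lower bounds for distribution-free learning of halfspaces. The latter
work also uses pairs of distributions with matching moments. Joseph, Mao and
Roth~\cite{JMR20} separated sequential from full interaction using problems from
communication complexity. These constructions do not give lower bounds for Gaussian
mixtures or for Gaussian marginals.

Our vector randomizer is a variant of one due to Duchi, Jordan and
Wainwright~\cite{DJW18}. For a single Gaussian, $\Omega(d^2/(\alpha^2\eps^2))$ users
are needed with any amount of interaction~\cite{DR19}. The $k$-means objective can be
approximated in one round~\cite{CGKM21}. This is consistent with our results, because
the $k$-means cost of our hard instances is dominated by the $d$-dimensional noise.

Spectral dimension reduction for mixtures goes back to~\cite{VW04}, and for convex
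concepts to~\cite{Vem10}. The gap-free form that we use appears
in~\cite{DKKZ20,DWYZ23}. Spherical harmonics, and the information carried by the norm
of a Gaussian sample, have been studied for single-index models in~\cite{JKMS25}. Our
moment inequality is a real and uniform version of a classical fact: $2J+1$ points
impose independent conditions on polynomials of degree $J$ unless $J+2$ of them are
collinear (see~\cite{EGH96}).

\section{Preliminaries}\label{sec:prelims}

\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$,
$G$ for a standard Gaussian vector and $\iu$ for the imaginary unit. For a signed
measure $\nu$, we write $\nu(h)=\int h\,d\nu$. For a multi-index $a$, the monomial
$\mu^a$ has degree $|a|$. Monomials on a subspace are taken in an orthonormal basis.
We write $x_W$ and $\Gamma_W$ for the projections of a vector and a measure onto a
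subspace $W$. Running times count real arithmetic operations, including elementary
functions and eigendecompositions.

\begin{fact}[Dimension Reduction; cf.~\cite{DKKZ20,DWYZ23}]\label{fct:pca}
Let $M\succeq0$ have rank at most $k$, and let $\widehat M$ be symmetric with
$\|\widehat M-M\|_{\mathrm{op}}\le\delta$. If $\Pi$ is the projection onto the
orthogonal complement of the top $k$ eigenvectors of $\widehat M$, then
$\tr(\Pi M)\le2k\delta$.
\end{fact}
\begin{proof}
By Weyl's inequality, $\lambda_{k+1}(\widehat M)\le\delta$. So $\Pi M\Pi$ has norm at
most $2\delta$ and rank at most $k$.
\end{proof}

\begin{fact}[Bounded Interpolation; cf.~\cite{Ker80}]\label{fct:interp}
Let $h$ be smooth on a convex body $D\subset\R^m$, and let $y_1,\dots,y_N\in D$. Some
polynomial of degree less than $N$ agrees with $h$ at these points and has
coefficients at most $C(N,D)\|h\|_{C^{N-1}(D)}$ in absolute value.
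\end{fact}
\begin{proof}
For $N=1$ take a constant. Otherwise write $h(y)=h(y_1)+\sum_i(y-y_1)_i\,h_i(y)$, where
$h_i(y)=\int_0^1\partial_ih(y_1+t(y-y_1))\,dt$. Interpolate each $h_i$ at
$y_2,\dots,y_N$ by induction.
\end{proof}

\noindent{\bf Spherical Harmonics.}
We use the following standard facts (see~\cite{AH12}). Let $d\ge3$ and give
$\Sp^{d-1}$ the uniform probability measure. Write $f=\sum_\ell f_\ell$ for the
harmonic expansion of $f$. The harmonics of degree $\ell$ form a space of dimension
$N_\ell\ge\binom{d+\ell-2}{\ell}$, and $N_\ell$ increases with $\ell$. Let
$\mathsf P_\ell$ be the Gegenbauer polynomial of degree $\ell$, normalized so that
$|\mathsf P_\ell|\le\mathsf P_\ell(1)=1$ on $[-1,1]$. For bounded $f$, a finite signed
measure $\sigma$, and a Haar-random orthogonal matrix $O$, the addition formula gives
\begin{equation}\label{eq:haar}
\E_O\Big(\int f(Ou)\,d\sigma(u)\Big)^2
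=\sum_\ell\|f_\ell\|_2^2\iint\mathsf P_\ell(\ip uv)\,d\sigma(u)\,d\sigma(v).
\end{equation}
If $\sigma$ has density $h$, the double integral equals $\|h_\ell\|_2^2/N_\ell$.

For $\kappa>0$, let $T_\kappa f(u)=\E_w[f(w)e^{\kappa\ip uw}]/\E_w[e^{\kappa\ip uw}]$.
By the Funk--Hecke formula, $T_\kappa$ multiplies $f_\ell$ by
$\lambda_\ell(\kappa)=I_{d/2-1+\ell}(\kappa)/I_{d/2-1}(\kappa)$, where $I_t$ is the
modified Bessel function. Since $I_{t+1}(\kappa)/I_t(\kappa)\le\min\{1,\kappa/(2t+2)\}$
for $t\ge0$, we have
\begin{equation}\label{eq:bessel}
0\le\lambda_\ell(\kappa)\le\prod_{j=0}^{\ell-1}\min\Big\{1,\frac{\kappa}{d+2j}\Big\}.
\end{equation}

\section{Efficient Non-Interactive Protocol}\label{sec:alg}

In this section we prove the upper bound of Theorem~\ref{thm:main}. Here $\lesssim$ and
$O(\cdot)$ hide constants depending only on $k$ and $R$, and $d$ is large in terms of
$k$ and $R$. We obtain error $O(\eps)$ for every $\eps\in[e^{-2d},1]$, which suffices
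after rescaling $\eps$. For a function $h$ on a subspace of dimension $O(1)$, we write
$\|h\|$ for its $C^{2k}$ norm on the ball of radius $R$.

The users apply the following randomizer.

\begin{lemma}[Private Vector Release; cf.~\cite{DJW18}]\label{lem:release}
There is an $\alpha$-private randomizer that maps $v\in\R^D$ with $|v|\le B$ to a vector
$Y$ with $\E Y=v$. Moreover $Y=\pm cG$, where $G$ is standard Gaussian and
$c\le4B/\alpha$ does not depend on $v$.
\end{lemma}
\begin{proof}
Let $w=v/|v|$ with probability $\frac12+\frac{|v|}{2B}$ and $w=-v/|v|$ otherwise. If
$v=0$, use a fixed unit vector in place of $v/|v|$. Draw $G$, and let $\zeta$ be the
sign of $\ip Gw$, flipped with probability $1/(1+e^\alpha)$. Output $Y=c\zeta G$, where
$c=B\sqrt{\pi/2}\,\frac{e^\alpha+1}{e^\alpha-1}$. Since
$\E[\mathrm{sign}\ip Gw\,G]=\sqrt{2/\pi}\,w$, we get $\E Y=v$. The density of $\zeta G$
relative to the Gaussian lies between $2/(1+e^\alpha)$ and $2e^\alpha/(1+e^\alpha)$,
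which gives privacy.
\end{proof}

For $\theta\in\{0,\dots,k\}$, set $\tau_\theta=\iu\theta/\sqrt d$ and
$c_\theta=\tau_\theta/(2+2\tau_\theta)$. A \emph{batch} of users is divided evenly
among the pairs $(\ell,\theta)\in\{0,\dots,k\}^2$. A user assigned to $(\ell,\theta)$
applies Lemma~\ref{lem:release} to the real and imaginary parts of
\[
\Phi_{\ell,\theta}(x)=e^{-\tau_\theta|x|^2/2}\,(1,x)^{\otimes\ell}\,
\one\{|x|\le R+5\sqrt d\},
\]
viewed as one real vector of norm $O(d^{\ell/2})$. The oscillating factor gives access
to the following substitutes for the powers of $|\mu|^2$:
\begin{equation}\label{eq:fj}
f_j(s)=\mathrm{Re}\Big[(-1)^jj!\sum_{\theta=0}^{j}
\frac{e^{-c_\theta s}}{\prod_{\theta'\le j,\,\theta'\ne\theta}(c_\theta-c_{\theta'})}\Big],
\qquad 0\le j\le k.
\end{equation}
The sum is a divided difference of $c\mapsto e^{-cs}$. By the Hermite--Genocchi
formula, $f_j(s)=s^j\,\mathrm{Re}\,\E e^{-Cs}$, where $C$ is a uniformly random convex
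combination of $c_0,\dots,c_j$. As $|C|\lesssim d^{-1/2}$,
\begin{equation}\label{eq:close}
\|f_j(s)-s^j\|_{C^{2k}[0,R^2]}\lesssim d^{-1/2}.
\end{equation}

The analyst may choose which moments to estimate after the batch has reported.

\begin{lemma}[Delayed Moment Estimation]\label{lem:est}
Consider a batch of $n\ge(k+1)^2$ users with samples from $P_\Gamma\in\mathcal G_{k,R}$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $q$ be a monomial of degree $\ell$, in an orthonormal basis chosen
independently of the batch, and let $\ell+j\le k$. The analyst can estimate
$\Gamma(q(\mu)f_j(|\mu|^2))$ with mean squared error
$O(d^{\ell+j}/(n\alpha^2)+\eps^2/d)$.
\item The analyst can compute a symmetric $\widehat M$ such that, with probability
$0.99$,
$\|\widehat M-\Gamma(\mu\mu^T)\|_{\mathrm{op}}\lesssim\sqrt{d^3/(n\alpha^2)}+\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\theta$ and write $\tau=\tau_\theta$. For every polynomial $p$,
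\[
\E_{X\sim\normal(\mu,I)}\big[e^{-\tau|X|^2/2}p(X)\big]
=(1+\tau)^{-d/2}e^{-c_\theta|\mu|^2}\,
\E\,p\Big(\frac{\mu}{1+\tau}+\frac{G}{\sqrt{1+\tau}}\Big).
\]
For real $\tau>-1$ this follows by completing the square, and it extends analytically
to $\mathrm{Re}\,\tau>-1$. Take $p(x)=\E\,q((1+\tau)x+\iu\sqrt{1+\tau}\,G')$, with $G'$
an independent standard Gaussian. Every non-constant monomial in $G+\iu G'$ has mean
zero, so the last expectation in the display equals $q(\mu)$.

The polynomial $p$ has degree at most $\ell$, involves at most $\ell$ coordinates, and
has bounded coefficients. It is thus a linear functional of $(1,x)^{\otimes\ell}$ of
norm $O(1)$. Apply this functional to the average message of group $(\ell,\theta)$ and
multiply by $(1+\tau)^{d/2}$, whose modulus is $(1+\theta^2/d)^{d/4}\le e^{k^2/4}$.
By Lemma~\ref{lem:release}, this estimates $\Gamma(q(\mu)e^{-c_\theta|\mu|^2})$ with
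variance $O(d^\ell/(n\alpha^2))$. Truncation occurs with probability at most
$\Pr[|G|>5\sqrt d]\le e^{-8d}$, so the bias is $O(e^{-4d})$ by Cauchy--Schwarz.

Finally, $|c_\theta-c_{\theta'}|\gtrsim d^{-1/2}$ for $\theta\ne\theta'$, so the
coefficients in~\eqref{eq:fj} are $O(d^{j/2})$. Combining the estimates gives variance
$O(d^{\ell+j}/(n\alpha^2))$ and squared bias $O(d^ke^{-8d})\lesssim\eps^2/d$.

(b) Take the $d\times d$ block of the average message of group $(2,0)$ that corresponds
to $xx^T$, symmetrize it, and subtract $I$. The bias is $O(e^{-4d})$ in operator norm.
For a fixed unit vector $u$, each user's contribution to $u^T\widehat Mu$ is
subgaussian with parameter $O(d/\alpha)$. A union bound over a $1/4$-net of size $9^d$
finishes the proof.
\end{proof}

Thus a moment of lifted degree $J$ costs $d^J$. The next lemma, which is the heart of
the upper bound, shows that small lifted degrees suffice.

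\begin{lemma}[Lifted Moment Inequality]\label{lem:lift}
Let $\nu$ be a signed measure with at most $N\le2k$ atoms in $B_R\subset\R^m$, where
$m=O(1)$, and let $J=\lfloor N/2\rfloor$. For every smooth $h$,
\[
|\nu(h)|\lesssim\|h\|\max_{|a|+j\le J}\big|\nu\big(\mu^af_j(|\mu|^2)\big)\big|.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: measures on a sphere.} We claim that every signed measure $\omega$ with
at most $N$ atoms on $\Sp^m$ satisfies
\begin{equation}\label{eq:sphere}
\max_{|a|\le N}|\omega(y^a)|\lesssim\max_{|a|\le J}|\omega(y^a)|.
\end{equation}
If not, there is a sequence of such measures for which the left side is $1$ and the
right side tends to $0$. By Fact~\ref{fct:interp}, their moments of degree at most $2N$
are bounded. Along a subsequence they converge to a real linear functional
$\mathcal L$ on polynomials of degree at most $2N$. Let $L$ be the least degree in
which $\mathcal L$ does not vanish. Then $J<L\le N$.

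The matrix $H=(\mathcal L(y^{a+a'}))_{|a|,|a'|\le L}$ is a limit of matrices of rank at
most $N$, so $\rank H\le N$. Split it into blocks $H_{i,i'}$ by degree. The blocks with
$i+i'<L$ vanish, so $H$ is block triangular after reversing the block columns. Hence
\[
\rank H\ge\sum_{i=0}^L\rank H_{i,L-i}.
\]
Up to repeated rows and columns, $H_{i,L-i}$ is a flattening of the nonzero symmetric
tensor $T=\mathcal L(y^{\otimes L})$. So every term of the sum is at least $1$.

We show that the terms with $0<i<L$ are at least $2$. Suppose instead that
$T=A\otimes B$, with $A$ of order $i$ and $B$ of order $L-i$. Choose $e$ with
$T(e,\dots,e)\ne0$, and put $\xi=T(\cdot,e,\dots,e)\ne0$. If $x\perp\xi$, then
$A(x,e,\dots,e)=0$. By the symmetry of $T$,
\[
A(e,\dots,e)\,B(x,\cdot)=A(x,e,\dots,e)\,B(e,\cdot)=0.
\]
So $T$ vanishes whenever one argument is orthogonal to $\xi$, that is,
$T=c\,\xi^{\otimes L}$ with $c\ne0$. Contracting two indices gives
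$c|\xi|^2\xi^{\otimes(L-2)}\ne0$. But $|y|^2=1$ on the sphere, so this contraction
equals $\mathcal L(y^{\otimes(L-2)})=0$, which is impossible.

It follows that $N\ge2+2(L-1)\ge2J+2>N$. This contradiction proves~\eqref{eq:sphere}.

\emph{Step 2: stereographic projection.} Let
$M=\max_{|a|+j\le J}|\nu(\mu^a|\mu|^{2j})|$. We claim that
\begin{equation}\label{eq:exact}
|\nu(h)|\lesssim\|h\|\,M.
\end{equation}
By Fact~\ref{fct:interp}, it suffices to treat monomials $h$ of degree less than $N$.
Let $\omega$ be the image of $(1+|\mu|^2)^J\,d\nu(\mu)$ under the map
\[
y(\mu)=\frac{(2\mu,\;1-|\mu|^2)}{1+|\mu|^2}\in\Sp^m.
\]
For $|a|\le J$, the function $(1+|\mu|^2)^Jy(\mu)^a$ is a product of $J$ affine
functions of $(\mu,|\mu|^2)$. So the right side of~\eqref{eq:sphere} is $O(M)$. The
inverse map is $\mu=(y_1,\dots,y_m)/(1+y_{m+1})$, and $1+y_{m+1}\ge2/(1+R^2)$ on the
image of $B_R$. Using a smooth cutoff, we obtain a fixed smooth function $\tilde h$ on
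the unit ball of $\R^{m+1}$ with $\tilde h(y(\mu))=h(\mu)(1+|\mu|^2)^{-J}$ on $B_R$.
Then $\nu(h)=\omega(\tilde h)$, which is $O(M)$ by Fact~\ref{fct:interp}
and~\eqref{eq:sphere}.

\emph{Step 3: replacing $s^j$ by $f_j$.} Let $M'$ be the maximum in the statement.
Apply~\eqref{eq:exact} to the functions $\mu^a(f_j(|\mu|^2)-|\mu|^{2j})$ and
use~\eqref{eq:close}. This gives $M\le M'+O(d^{-1/2})M$, so $M\le2M'$ for large $d$.
\end{proof}

We need one more lemma, which says that small displacements out of a subspace matter
only to first order.

\begin{lemma}[Linearization]\label{lem:lin}
Let $V$ be a subspace of dimension $O(1)$, and write $\mu=v+z$ with $v\in V$ and
$z\perp V$. Let $\Gamma,\Gamma'$ be probability measures on $B_R$ with
$\Gamma(|z|^2)+\Gamma'(|z|^2)\lesssim\eps$. Suppose that, for all smooth $h$ on $V$,
\[
\big|(\Gamma-\Gamma')\big(h(v)\,(1,z)\big)\big|\lesssim\eps\|h\|.
\]
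Then $\dtv(P_\Gamma,P_{\Gamma'})\lesssim\eps$.
\end{lemma}
\begin{proof}
Let $L_x(\mu)=e^{\ip\mu x-|\mu|^2/2}$ and $x\sim\normal(0,I)$. Then
$2\dtv(P_\Gamma,P_{\Gamma'})=\E|(\Gamma-\Gamma')(L_x)|$. We have
$L_x(\mu)=L_x(v)L_x(z)$ with independent factors, $\E L_x(v)=1$, and
\[
\E\big(L_x(z)-1-\ip zx\big)^2=e^{|z|^2}-1-|z|^2\lesssim|z|^4.
\]
So replacing $L_x(\mu)$ by $L_x(v)(1+\ip zx)$ costs $O(\eps)$. Now fix $x_V$, apply the
hypothesis to $h=L_x|_V$, and average over the remaining coordinates of $x$. The result
is $O(\eps\|h\|)$, where $\|h\|\lesssim(1+|x_V|)^{2k}e^{R|x_V|}$ has expectation $O(1)$.
\end{proof}

The full protocol is Algorithm~\ref{alg:main}. Only the analyst's computation is
sequential.

\begin{algorithm}[H]
\caption{Non-Interactive Private Learning of Gaussian Mixtures}\label{alg:main}
\begin{algorithmic}[1]
\State Three batches of $\lceil d^k/(\alpha^2\eps^2)\rceil$ users report simultaneously.
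\State From batch 1, compute $\widehat M$. Let $V$ be the span of its top $k$
eigenvectors, and write $\mu=v+z$ with $v\in V$, $z\perp V$.
\State From batch 2, compute estimates $\widehat b_{a,j}\in V^\perp$ of
$b_{a,j}=\Gamma(v^af_j(|\mu|^2)\,z)$, for $|a|+j\le\lfloor k/2\rfloor$. Let $W$ be the
span of $V$ and these estimates.
\State From batch 3, compute estimates $\widehat m_{a,j}$ of
$\Gamma(\mu_W^a\,f_j(|\mu|^2))$, for $|a|+j\le k$.
\State Search an $\eps$-net of weights and locations for $k$ atoms in $W\cap B_R$. Output
$P_{\widehat\Gamma}$, where $\widehat\Gamma$ minimizes
$\max_{a,j}|\widehat\Gamma(\mu^af_j(|\mu|^2))-\widehat m_{a,j}|$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Each user sends one $\alpha$-private message. Since $\dim W=O(1)$, the net has
$\eps^{-O(1)}$ elements and the running time is polynomial.

As $k\ge3$, Lemma~\ref{lem:est}(b) and Fact~\ref{fct:pca} show that, with probability
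$0.99$,
\begin{equation}\label{eq:res}
\Gamma(|z|^2)\lesssim\eps.
\end{equation}
Each of the at most $d$ coordinates of $b_{a,j}$ has lifted degree at most
$\lfloor k/2\rfloor+1\le k-1$. So Lemma~\ref{lem:est}(a) gives
$\E|\widehat b_{a,j}-b_{a,j}|^2\lesssim\eps^2$. It also gives mean squared error
$O(\eps^2)$ for each $\widehat m_{a,j}$. In both cases the basis depends only on earlier
batches. By Markov's inequality, with probability $9/10$ the bound~\eqref{eq:res} holds
and all these errors are $O(\eps)$. Assume this from now on.

We first show that $P_{\Gamma_W}$ is close to $P_\Gamma$. Let $z'=\mu-\mu_W$, so that
$|z'|\le|z|$. Since $\widehat b_{a,j}\in W$, the projection of $b_{a,j}$ onto $W^\perp$
has norm $O(\eps)$. This projection is $\Gamma(v^af_j(|\mu|^2)z')$. As
$|\mu|^2=|v|^2+|z|^2$ and $f_j$ is $O(1)$-Lipschitz, \eqref{eq:res} gives
\[
\big|\Gamma\big(v^af_j(|v|^2)\,z'\big)\big|\lesssim\eps
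\qquad\text{for }|a|+j\le\lfloor k/2\rfloor.
\]
For a unit vector $u$, the map $h\mapsto\Gamma(h(v)\ip u{z'})$ is a signed measure on
$V\cap B_R$ with at most $k$ atoms. Apply Lemma~\ref{lem:lift} with $N=k$ and take the
supremum over $u$. We get $|\Gamma(h(v)z')|\lesssim\eps\|h\|$ for all smooth $h$. Since
$(\Gamma-\Gamma_W)(h(v)(1,z))=(0,\Gamma(h(v)z'))$, Lemma~\ref{lem:lin} yields
$\dtv(P_\Gamma,P_{\Gamma_W})\lesssim\eps$.

Next, \eqref{eq:res} shows that $\widehat m_{a,j}$ is within $O(\eps)$ of
$\Gamma_W(\mu^af_j(|\mu|^2))$. These moments are $O(1)$-Lipschitz in the weights and
locations, so the minimum in the last step is $O(\eps)$. Therefore
\[
\big|(\widehat\Gamma-\Gamma_W)\big(\mu^af_j(|\mu|^2)\big)\big|\lesssim\eps
\qquad\text{for }|a|+j\le k.
\]
Lemma~\ref{lem:lift} with $N=2k$ gives $|(\widehat\Gamma-\Gamma_W)(h)|\lesssim\eps\|h\|$
for all smooth $h$ on $W$. Lemma~\ref{lem:lin}, applied with the subspace $W$, gives
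$\dtv(P_{\widehat\Gamma},P_{\Gamma_W})\lesssim\eps$.
\end{proof}

The two-round protocols of Theorems~\ref{thm:two}, \ref{thm:sep} and~\ref{thm:int} are
given in Appendix~\ref{app:two}.

\section{Non-Interactive Lower Bounds}\label{sec:lb}

All our lower bounds use a pair of distributions $P_{O,0},P_{O,1}$ indexed by a
Haar-random orthogonal matrix $O$. We call the pair \emph{incompatible} if, for every
$O$, no output is acceptable for both. Define
\[
\beta=\sup_{|g|\le1}\E_O\big(P_{O,0}(g)-P_{O,1}(g)\big)^2.
\]
The test $g$ is chosen before $O$. This is where non-interactivity enters.

\begin{lemma}[From Tests to Protocols]\label{lem:red}
Suppose a learner succeeds on every member of an incompatible pair. If it is a
non-interactive $\alpha$-private protocol, then $n\ge1/(8\alpha^2\beta)$. If it uses an
$(m,\tau)$-sketch, then $m/\tau^2\ge3/\beta$.
\end{lemma}
\begin{proof}
For every $O$, the two laws of the transcript, including the shared randomness, must be
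at total variation distance at least $4/5$. Fix the shared randomness and a user. Let
$q(y|x)$ be the density of $Q(\cdot|x)$ relative to $Q_0=Q(\cdot|x_0)$, for an arbitrary
fixed $x_0$. Privacy gives $q\ge e^{-\alpha}$ and $|q-1|\le e^\alpha-1$. The user's
message has density $p_i(y)=P_{O,i}(q(y|\cdot))$ under $P_{O,i}$. Hence
\[
\E_O\mathrm{KL}(p_0\|p_1)\le\E_O\int\frac{(p_0-p_1)^2}{p_1}\,dQ_0
\le e^\alpha(e^\alpha-1)^2\beta\le9\alpha^2\beta.
\]
Given $O$ and the shared randomness, the messages are independent. The inequalities of
Pinsker and Jensen give $4/5\le\sqrt{9n\alpha^2\beta/2}$, which proves the first claim.

For a sketch, suppose all $m$ expectations differ by at most $2\tau$ under the two
distributions. Then their midpoints are valid answers for both. So, for every $O$, some
difference exceeds $2\tau$ with probability at least $4/5$ over the choice of the
sketch. Markov's inequality gives $4/5\le m\beta/(4\tau^2)$.
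\end{proof}

We now define the pair. For $j=1,\dots,2k$, let
$u_j=(\cos\frac{\pi j}k,\sin\frac{\pi j}k,0,\dots,0)$. For a radius $r>0$ and
$i\in\{0,1\}$, let
\[
P_{O,i}=\frac1k\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\normal(rOu_j,I),
\qquad\qquad
\sigma=\frac1k\sum_{j=1}^{2k}(-1)^j\delta_{u_j}.
\]
The measure $\sigma$ annihilates all polynomials of degree less than $k$
(cf.~\cite{DKKZ20}). Indeed, such a polynomial restricts to a trigonometric polynomial
on the circle, and $\sum_j(-1)^je^{\iu\pi j\ell/k}=0$ for $|\ell|<k$. As $|\sigma|$ has
mass $2$, identity~\eqref{eq:haar} gives
\begin{equation}\label{eq:polygon}
\E_O\Big(\int T_\kappa f(Ou)\,d\sigma(u)\Big)^2
\le4\sum_{\ell\ge k}\lambda_\ell(\kappa)^2\|f_\ell\|_2^2.
\end{equation}

\begin{lemma}[Fixed Tests Fail]\label{lem:beta}
If $r\le\sqrt d$, then $\beta\le4(4r^2/d)^k$.
\end{lemma}
\begin{proof}
Let $X\sim\normal(ru,I)$ with $|u|=1$. The law of $\rho=|X|$ does not depend on $u$.
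Given $\rho$, the direction $w=X/\rho$ has density proportional to $e^{r\rho\ip uw}$.
Writing $g_\rho(w)=g(\rho w)$, we obtain
\begin{equation}\label{eq:cond}
P_{O,0}(g)-P_{O,1}(g)=\E_\rho\int T_{r\rho}g_\rho(Ou)\,d\sigma(u).
\end{equation}
Define $A\ge d$ by $A^k=d(d+2)\cdots(d+2k-2)=\E|G|^{2k}$. By~\eqref{eq:bessel},
$\lambda_\ell(r\rho)\le(r\rho/A)^k$ for all $\ell\ge k$. Since $\|g_\rho\|_2\le1$,
Jensen's inequality and~\eqref{eq:polygon} give $\beta\le4\E(r\rho/A)^{2k}$. By
Minkowski's inequality, $\E\rho^{2k}\le(r+\sqrt A)^{2k}\le(4A)^k$. So
$\beta\le4(4r^2/A)^k$.
\end{proof}

\begin{lemma}[The Mixtures Are Far Apart]\label{lem:far}
For every $O$,
\[
\dtv(P_{O,0},P_{O,1})\ge
\max\Big\{e^{-r^2/2}\frac{(r/2)^k}{k!},\ 1-2e^{-r^2/(2k^2)}\Big\}.
\]
\end{lemma}
\begin{proof}
Take $O=I$ and project onto the first two coordinates. Let $\varphi$ be the polar
angle. Under $\normal(ru_j,I_2)$, the mean of $\cos(k\varphi)$ is
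$(-1)^je^{-r^2/2}\E I_k(r|G|)$, with $G\in\R^2$. The first bound follows from
$I_k(t)\ge(t/2)^k/k!$ and $\E|G|^k\ge1$.

For the second bound, the points $ru_j$ are pairwise at least
$2r\sin(\pi/2k)\ge2r/k$ apart. So the open disks of radius $r/k$ around them are
disjoint, and each component gives its own disk mass $1-e^{-r^2/(2k^2)}$.
\end{proof}

We can now prove our main lower bounds.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Choose $r$ so that $e^{-1/2}(r/2)^k/k!=3\eps$. For $\eps_0$ small enough,
$r\le\min(1,R)$. Both mixtures then lie in $\mathcal G_{k,R}$, and they are incompatible
by Lemma~\ref{lem:far}. Lemma~\ref{lem:beta} gives $\beta=O_k(\eps^2/d^k)$, and
Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a) and (b)]
Take $r=k\Delta/4$. The means of each mixture are at least $2r\sin(\pi/k)\ge\Delta$
apart, so both mixtures lie in $\mathcal S_{k,\Delta}$. By Lemma~\ref{lem:far}, their
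distance is at least $1-2e^{-2}>2/3$, so they are incompatible. Lemma~\ref{lem:beta}
gives $\beta\le4(4\Lambda)^{-k}\le\Lambda^{-k}/16$. Now apply Lemma~\ref{lem:red}.
\end{proof}

Theorem~\ref{thm:sep}(c) and the lower bound of Theorem~\ref{thm:int} are proved in
Appendix~\ref{app:lb}.

\section{Conclusions and Future Directions}

We determined the non-interactive locally private sample complexity of bounded Gaussian
location mixtures for every fixed $k\ge3$. The exponent of the dimension equals the
number of components, and a second round brings it down to at most three.

Several questions remain. What is the exact exponent for each number of rounds beyond
one? Our results and~\cite{DR19} place it between $2$ and $3$. What is the dependence
on $k$ and $R$? The constant in Lemma~\ref{lem:lift} comes from a compactness argument
and is not explicit. Finally, we do not claim that Theorem~\ref{thm:sep}(c) is tight,
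and it would be interesting to find the optimal rate for $b$-bit messages.

\begin{thebibliography}{GKKNWZ20}
\small
\bibitem[ACST22]{ACST22} J.~Acharya, C.~Canonne, Z.~Sun, and H.~Tyagi. The role of
interactivity in structured estimation. \emph{COLT}, 2022.
\bibitem[AH12]{AH12} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and
Approximations on the Unit Sphere}. Springer, 2012.
\bibitem[Bec92]{Bec92} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and
analysis on the sphere $S^n$. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 89, 1992.
\bibitem[BL76]{BL76} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J.\ Funct.\ Anal.}, 22, 1976.
\bibitem[BRS23]{BRS23} C.~Butucea, A.~Rohde, and L.~Steinberger. Interactive versus
noninteractive locally differentially private estimation: Two elbows for the quadratic
functional. \emph{Ann.\ Statist.}, 51, 2023.
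\bibitem[CGKM21]{CGKM21} A.~Chang, B.~Ghazi, R.~Kumar, and P.~Manurangsi. Locally
private $k$-means in one round. \emph{ICML}, 2021.
\bibitem[DF19]{DF19} A.~Daniely and V.~Feldman. Locally private learning without
interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem[DF20]{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed
learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem[DJW18]{DJW18} J.~Duchi, M.~Jordan, and M.~Wainwright. Minimax optimal
procedures for locally private estimation. \emph{J.\ Amer.\ Statist.\ Assoc.}, 113, 2018.
\bibitem[DKKZ20]{DKKZ20} I.~Diakonikolas, D.~Kane, V.~Kontonis, and N.~Zarifis.
Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks.
\emph{COLT}, 2020.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
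\emph{FOCS}, 2017.
\bibitem[DR19]{DR19} J.~Duchi and R.~Rogers. Lower bounds for locally private
estimation via communication complexity. \emph{COLT}, 2019.
\bibitem[DWYZ23]{DWYZ23} N.~Doss, Y.~Wu, P.~Yang, and H.~Zhou. Optimal estimation of
high-dimensional Gaussian location mixtures. \emph{Ann.\ Statist.}, 51, 2023.
\bibitem[EGH96]{EGH96} D.~Eisenbud, M.~Green, and J.~Harris. Cayley--Bacharach theorems
and conjectures. \emph{Bull.\ Amer.\ Math.\ Soc.}, 33, 1996.
\bibitem[GBKT21]{GBKT21} R.~Gribonval, G.~Blanchard, N.~Keriven, and Y.~Traonmilin.
Statistical learning guarantees for compressive clustering and compressive mixture
modeling. \emph{Math.\ Stat.\ Learn.}, 3, 2021.
\bibitem[GKKNWZ20]{GKKNWZ20} S.~Gopi, G.~Kamath, J.~Kulkarni, A.~Nikolov, Z.~S.~Wu, and
H.~Zhang. Locally private hypothesis selection. \emph{COLT}, 2020.
\bibitem[HC26]{HC26} H.~He and G.~Cheng. Sharp proper estimation of fixed-component
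Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.
\bibitem[JKMS25]{JKMS25} N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro. Learning
single-index models via harmonic decomposition. Preprint, 2025.
\bibitem[JMR20]{JMR20} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local
differential privacy. \emph{SODA}, 2020.
\bibitem[KBGP18]{KBGP18} N.~Keriven, A.~Bourrier, R.~Gribonval, and P.~P\'erez.
Sketching for large-scale learning of mixture models. \emph{Inf.\ Inference}, 7, 2018.
\bibitem[Ker80]{Ker80} P.~Kergin. A natural interpolation of $C^K$ functions.
\emph{J.\ Approx.\ Theory}, 29, 1980.
\bibitem[KLNRS11]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and
A.~Smith. What can we learn privately? \emph{SIAM J.\ Comput.}, 40, 2011.
\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach
spaces. In \emph{Probability and Analysis}, Springer, 1986.
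\bibitem[SXW22]{SXW22} J.~Su, J.~Xu, and D.~Wang. On PAC learning halfspaces in
non-interactive local privacy model with public unlabeled data. arXiv:2209.08319, 2022.
\bibitem[Vem10]{Vem10} S.~Vempala. Learning convex concepts from Gaussian distributions
with PCA. \emph{FOCS}, 2010.
\bibitem[VW04]{VW04} S.~Vempala and G.~Wang. A spectral algorithm for learning mixture
models. \emph{J.\ Comput.\ Syst.\ Sci.}, 68, 2004.
\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:two}

\subsection{Proof of Theorem~\ref{thm:two}}

We keep the conventions of Section~\ref{sec:alg}. In the first round, a batch of
$\lceil d^3/(\alpha^2\eps^2)\rceil$ users gives a $k$-dimensional subspace $V$
satisfying~\eqref{eq:res}.

For $|a|<2k$, define $\psi_a(v)=\prod_i\sin^{a_i}(v_i/R)$ on $V$. Every signed measure
$\nu$ with at most $2k$ atoms in $V\cap B_R$ satisfies
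\begin{equation}\label{eq:sine}
|\nu(h)|\lesssim\|h\|\max_{|a|<2k}|\nu(\psi_a)|.
\end{equation}
To see this, replace $h$ by a polynomial using Fact~\ref{fct:interp}. Then apply the
same fact in the coordinates $\sin(v_i/R)$, which map the cube $[-R,R]^k$
diffeomorphically onto a cube.

Each $\psi_a$ is a finite combination of exponentials $e^{\iu\ip\xi v}$. Multiplying
each of them by $e^{|\xi|^2/2}$ gives a function $\tilde\psi_a$, bounded by $O(1)$, with
$\E\tilde\psi_a(v+G)=\psi_a(v)$. In the second round, for each $a$, a group of
$\lceil d^2/(\alpha^2\eps^2)\rceil$ users applies Lemma~\ref{lem:release} to
\[
\tilde\psi_a(x_V)\,(1,x-x_V)\,\one\{|x|\le R+5\sqrt d\}.
\]
This vector has norm $O(\sqrt d)$. Given the component, $x_V$ and $x-x_V$ are
independent, so its mean is within $O(e^{-4d})$ of $\Gamma(\psi_a(v)(1,z))$. With
probability $0.99$, we obtain estimates $\widehat e_a\in\R\times V^\perp$ of all these
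vectors with error $O(\eps)$.

Let $W$ be the span of $V$ and the $V^\perp$-parts of the $\widehat e_a$. Over an
$\eps$-net of $k$-atomic measures on $W\cap B_R$, choose $\widehat\Gamma$ to minimize
\[
\widehat\Gamma(|z|^2)+\max_a\big|\widehat\Gamma(\psi_a(v)(1,z))-\widehat e_a\big|.
\]
Projection onto $\R\times W$ fixes each $\widehat e_a$, so $\Gamma_W$ has objective
value $O(\eps)$. Hence so does $\widehat\Gamma$. Applying~\eqref{eq:sine} in each
direction of $\R\times V^\perp$ gives
$|(\Gamma-\widehat\Gamma)(h(v)(1,z))|\lesssim\eps\|h\|$. Lemma~\ref{lem:lin} now gives
$\dtv(P_\Gamma,P_{\widehat\Gamma})\lesssim\eps$. \qed

\subsection{The Two-Round Protocol of Theorem~\ref{thm:sep}}

In the rest of this appendix, hidden constants are absolute. To estimate the mean of a
statistic $g$ with $|g|\le B$, a user sends a random sign with expectation
$\alpha g(x)/(3B)$. This is $\alpha$-private. By Hoeffding's inequality, $m$ such means
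can be estimated to accuracy $\tau$, with probability $0.99$, from
$O(mB^2\log(2m)/(\alpha\tau)^2)$ users. It therefore suffices to list the statistics
estimated in each round.

The means have norm at most $\sqrt d$. In the first round, truncate the coordinates at
$\poly(d/\eps)$ and estimate each entry of $\Gamma(\mu\mu^T)=\E XX^T-I$ to accuracy
$\eps^2/d$. Let $V$ be the span of the top two eigenvectors. Fact~\ref{fct:pca} gives
$\Gamma(|\mu-\mu_V|^2)\le4\eps^2$, so
$\dtv(P_\Gamma,P_{\Gamma_V})\le\frac12\Gamma(|\mu-\mu_V|)\le\eps$.

The density $p$ of $X_V$ satisfies $\|p(\cdot+y)-p\|_1\le|y|$, because each of its
components does. So averaging $p$ over the squares of a grid of side $\eps$ changes it
by $O(\eps)$ in $L_1$. All but $\eps$ of the mass lies in a known set of
$m=\poly(d/\eps)$ squares. In the second round, estimate the mass of each of them to
accuracy $\eps/m$. Set negative estimates to zero and normalize. The product of this
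histogram with the standard Gaussian on $V^\perp$ is $O(\eps)$-close to $P_\Gamma$. \qed

\subsection{The Two-Round Protocol of Theorem~\ref{thm:int}}

As in~\cite{Vem10}, we use the covariance of the positive examples. Let
$p=\Pr[G\in K]$, and let $X$ be $G$ conditioned on $K$, with mean $\bar x$ and
covariance $\Sigma$. We use the Brascamp--Lieb inequality~\cite{BL76}: if $Y$ has
density $e^{-U}$ with $\nabla^2U\succ0$, then $\Cov Y\preceq\E(\nabla^2U(Y))^{-1}$.

Put $t=(\eps/k)^2$ and $F(x)=\Pr[\sqrt{1-t}\,x+\sqrt t\,G\in K]$. The vector
$Y=\sqrt{1-t}\,X+\sqrt t\,G$ has density $F/p$ relative to the Gaussian. Write its
Lebesgue density as $e^{-U}$. Then $I\preceq\nabla^2U\preceq I/t$. The lower bound holds
because $F$ is log-concave, and the upper bound holds for every convolution with
$\normal(0,tI)$. Since $1/\lambda\le1-t(\lambda-1)$ for $\lambda\in[1,1/t]$,
\begin{equation}\label{eq:bl}
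0\preceq t\,\E(\nabla^2U-I)\preceq I-\Cov Y=(1-t)(I-\Sigma).
\end{equation}
In particular $I-\Sigma\succeq0$. This matrix has rank at most $s$, as $K$ depends on at
most $s$ directions.

Let $\delta=\eps^2t/s$. In the first round, estimate $p$ and the first two moments of
$\one_K(x)x$, using truncated statistics and $\poly(dk/\eps)/\alpha^2$ users. If the
estimate of $p$ is below $2\eps$, output the empty set. Otherwise $p\ge\eps$, and we
obtain $\bar x$ and $\Sigma$ to accuracy $\delta$ in Euclidean and operator norm. Let
$V$ be spanned by the estimated mean and the top $s$ eigenvectors of the estimate of
$I-\Sigma$. Let $\Pi$ project onto $V^\perp$. Then $|\Pi\bar x|\le\delta$, and
$\tr(\Pi(I-\Sigma))\le2s\delta$ by Fact~\ref{fct:pca}.

We have $\nabla\log F(y)=y-\nabla U(y)$. Integration by parts and~\eqref{eq:bl} give
\[
\E\big[\nabla\log F(Y)\,\nabla\log F(Y)^T\big]
=\E YY^T-2I+\E\nabla^2U\preceq\bar x\bar x^T+(I-\Sigma)/t.
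\]
Hence $\E|\Pi\nabla F(G)|=p\,\E|\Pi\nabla\log F(Y)|\le\sqrt{\delta^2+2s\delta/t}\le2\eps$.
Let $\bar F$ be the Gaussian average of $F$ over $V^\perp$. The Gaussian $L_1$
Poincar\'e inequality $\E|f-\E f|\le2\E|\nabla f|$ of~\cite{Pis86}, applied with $x_V$
fixed, gives $\E|F(G)-\bar F(G)|\le4\eps$. The noise in the definition of $F$ changes
the value of each halfspace with probability $O(\sqrt t)$. So
$\E|F(G)-\one_K(G)|=O(k\sqrt t)=O(\eps)$.

Thus $\one_K$ is $O(\eps)$-close in $L_1$ to $\bar F$, which is a
$t^{-1/2}$-Lipschitz function on $V$. Cover the ball of radius $\sqrt{(s+1)/\eps}$ in
$V$ by $m=(k/\eps)^{O(s)}$ disjoint cubes of diameter $\eps\sqrt t$. They carry all but
$\eps$ of the mass. Rounding $\bar F$ at their centers gives a classifier that is
constant on each cube and has error $O(\eps)$. In the second round, estimate
$\E[(2\one_K(x)-1)\one\{x_V\in C\}]$ to accuracy $\eps/m$ for every cube $C$, and label
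$C$ by the sign of the estimate. This loses at most $\eps$ against the best labeling of
the cubes. \qed

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:sep}(c)}

We use the pair with $r=k\Delta/4$, and Beckner's hypercontractive inequality on the
sphere~\cite{Bec92}: for $0\le\eta\le1$,
\[
\sum_\ell\eta^\ell\|f_\ell\|_2^2\le\|f\|_{1+\eta}^2.
\]
Fix the shared randomness and a user. Reveal the norm $\rho$ of her sample along with
her message. This can only increase total variation distance, and $\rho$ has the same
law under both mixtures. Given $\rho$, let $\kappa=r\rho$. For each of the at most $2^b$
messages $y$, let $q_y(w)=Q(y|\rho w)$, and let $p_y$ be the mean of $q_y$ on the sphere.
Then $\sum_yp_y=1$.

Let $\eta=1/b$ and $\chi=\sqrt b\,\kappa/d$, and suppose first that $\chi\le1$.
By~\eqref{eq:bessel}, $\lambda_\ell(\kappa)^2\le\chi^{2k}\eta^\ell$ for $\ell\ge k$. As
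$0\le q_y\le1$, inequality~\eqref{eq:polygon} and Beckner's inequality give
\[
\E_O\Big|\int T_\kappa q_y(Ou)\,d\sigma(u)\Big|
\le2\chi^k\|q_y\|_{1+\eta}\le2\chi^k\,p_y^{1/(1+\eta)}.
\]
As in~\eqref{eq:cond}, the integral is the difference between the two conditional
probabilities of $y$. By H\"older's inequality,
$\sum_yp_y^{1/(1+\eta)}\le2^{b\eta/(1+\eta)}\le2$. So the conditional total variation
distance has expectation at most $2\chi^k$ over $O$. This bound is trivial when
$\chi>1$.

With $A$ as in the proof of Lemma~\ref{lem:beta}, we have $A\le d+k\le2d$ and
$r\le\sqrt d/4$. Hence $\E\rho^k\le(r+\sqrt A)^k\le(2\sqrt d)^k$. Each user therefore
contributes at most $2(b/(4\Lambda))^{k/2}$ to the expected distance between the two
transcripts. That distance must be at least $4/5$, so
$n\ge\frac25\,2^k(\Lambda/b)^{k/2}\ge(\Lambda/b)^{k/2}$. \qed

\subsection{The Lower Bound of Theorem~\ref{thm:int}}

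For $i\in\{0,1\}$, let
$K_i=\{x:\ip{u_j}x\le1\text{ for all }j\equiv i\ (\mathrm{mod}\ 2)\}$. Let $P_{O,i}$ be
the law of a Gaussian example labeled by $OK_i\in\mathcal K_{k,2}$.

We first check incompatibility. Consider a direction in the first coordinate plane at
angle $\varphi\in[0,\pi/k]$ from the nearest $u_j$ with $j$ even. The two boundaries
lie at radii $1/\cos\varphi$ and $1/\cos(\pi/k-\varphi)$, both in $[1,2]$. For half of
all directions we have $\varphi\le\pi/4k$ or $\varphi\ge3\pi/4k$. The radii then differ
by at least
\[
\cos\frac{\pi}{4k}-\cos\frac{3\pi}{4k}
=2\sin\frac{\pi}{2k}\sin\frac{\pi}{4k}\ge\frac1{k^2}.
\]
The planar Gaussian radius has density at least $1/4$ on $[1,2]$. So the two concepts
disagree with probability at least $1/(8k^2)$, which exceeds $2/(20k^2)$.

Let $h=\one_{K_0}-\one_{K_1}$. For a test $g$ with $|g|\le1$, put $f(x)=g(x,1)-g(x,0)$.
Then
\[
P_{O,0}(g)-P_{O,1}(g)=\E[f(OG)h(G)].
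\]
The function $h$ changes sign under rotation by $\pi/k$ in the first coordinate plane.
Its Fourier series in the polar angle therefore contains only odd multiples of $k$. It
follows that, on every centered sphere, $h$ is orthogonal to all polynomials of degree
less than $k$. Condition on $|G|$, and apply Jensen's inequality and~\eqref{eq:haar}
with $|f|\le2$ and $|h|\le1$. This gives $\beta\le4/N_k$. By Lemma~\ref{lem:red},
\[
n\ge\frac{N_k}{32\alpha^2}\ge\frac{1}{32\alpha^2}\binom{d+k-2}{k},
\]
as claimed. \qed

\end{document}
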